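# Spectral adjustment for persistent spatial confounding with arbitrary spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment effect can be separated from an unmeasured spatial confounder only by restricting how the confounder covaries with the treatment. Guan et al. (2023) proved that the distribution of the data determines the effect if confounding vanishes at high frequencies, or if the coherence is constant and the two spectra are not proportional. We replace these two restrictions by one that is implied by each, and determine exactly when it identifies the effect. Whenever it does, one realization suffices, even if the treatment and confounder have different unknown variances at every frequency. We then give a minimum distance estimator with a finite-sample error bound. Under constant coherence it attains the minimax rate, which for $n$ frequencies and a spectral ratio of spread $\eta$ is $1/(\eta^2\sqrt n)$ for arbitrary spectra and $1/(\eta\sqrt n)$ for a monotone ratio. The method applies to stationary fields on a bounded region, including cases where confounding grows without bound at local scales. A second estimator allows an unknown nugget for areal data.

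## 1 Introduction

Environmental and health studies often regress one spatial variable on another using a single map of each. Any omitted variable that shares spatial structure with the treatment can bias this regression. Adding a spatial random effect need not remove the bias, and its success depends on the scales at which the variables vary (Hodges and Reich, 2010; Paciorek, 2010). This paper shows that one map can determine the treatment effect even when every scale is confounded.

One line of work relies on non-spatial variation in the treatment (Dupont et al., 2022; Gilbert et al., 2025). For a purely spatial treatment, Guan et al. (2023) give two routes to identification. The first assumes that the regression of the confounder on the treatment vanishes at high frequencies. The second, their parsimonious model, assumes constant coherence and spectral densities that are not proportional. Both results take the joint spectrum of treatment and response as known.

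Subsequent estimation theory has followed the first route. Datta and Stein (2025) obtain consistency on a bounded region of $\mathbb R^d$ when the cross-covariance is smoother than the treatment covariance and the treatment is less than $d/2$ orders smoother than the confounder. Huang (2026) gives an exact estimability criterion under vanishing confounding, and minimax rates when the marginal and residual spectra are known. For the second route, Tang et al. (2026) establish identification within the Leroux and Matérn families. In econometrics, Klein and Vella (2010) use the analogous assumption of constant conditional correlation, and estimate the two variances as functions of observed covariates.

We leave the variances unrestricted, so that $n$ observed pairs come with $2n$ nuisance parameters. Theorem 1 gives a necessary and sufficient condition for identification under an assumption weaker than either of those of Guan et al., and recovers the effect from one realization. Theorems 2 and 3 give an estimator and matching lower bounds. Theorems 4 and 5 treat bounded regions and an unknown nugget.

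We use the complex parameterization of the Cauchy distribution and its harmonic mean-value property (McCullagh, 1996), the treatment of incidental parameters as a mixture (Kiefer and Wolfowitz, 1956), and minimum distance estimation (Wolfowitz, 1957). The new ingredient is Proposition 1, which separates Cauchy mixtures whose parameters lie on different rays. All proofs are in the supplementary materials.

## 2 Spectral modeling framework

Let the response be $Y(\mathbf s)=\beta X(\mathbf s)+Z(\mathbf s)$, with treatment $X$ and unmeasured confounder $Z$. The coefficient $\beta$ is causal under the potential-outcome assumptions of Guan et al. As in their identification proof for the parsimonious model, there is no separate nugget; Section 5 adds one.

Fourier coefficients of the three fields satisfy
$$Y_k=\beta X_k+Z_k,\qquad k=1,2,\dots \tag{1}$$
We take the $(X_k,Z_k)$ to be jointly Gaussian with mean zero, standard deviations $a_k,c_k>0$ and coherence $\gamma_k=\operatorname{Cor}(X_k,Z_k)\in(-1,1)$. We call $r_k=c_k/a_k$ the *spectral ratio*, and write $G_n$ for the empirical distribution of $r_1,\dots,r_n$. The confounding bias at frequency $k$ is $\alpha_k=\gamma_kr_k$.

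Guan et al. take frequencies to be independent. We need only the following condition, which holds with $p=1$ under independence.

**(A1)** For some $p\ge1$ and all finitely supported real sequences $v,v'$,
$$\operatorname{Var}\sum_k(v_kX_k+v_k'Y_k)\le p\sum_k\operatorname{Var}(v_kX_k+v_k'Y_k).$$

### 2.1 Geometric representation of confounding

For $z$ in the upper half-plane, let $Q_z$ be the Cauchy distribution with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$. Its distribution function is $F_z(x)=\arg(z-x)/\pi$. Regressing $Z_k$ on $X_k$ shows that
$$R_k=Y_k/X_k\sim Q_{z_k},\qquad z_k=\beta+r_ke^{i\theta_k},\qquad \theta_k=\arccos\gamma_k. \tag{2}$$
Constant coherence $\rho=\cos\theta$ therefore means that all $z_k$ lie on the ray $L(\beta,\theta)=\{\beta+re^{i\theta}:r>0\}$. The effect is the point where this ray meets the real axis.

For a probability measure $G$ on $[0,\infty]$, define the mixture
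$$Q_{b,\vartheta,G}=\int Q_{b+re^{i\vartheta}}\,G(dr)$$
on $[-\infty,\infty]$, with distribution function $F_{b,\vartheta,G}$. The integrand is extended by weak continuity. At $r=0$ it is the point mass at $b$. At $r=\infty$ it has mass $\vartheta/\pi$ at $-\infty$ and the rest at $+\infty$.

We measure the spread of $G$ at scale $t>0$ by
$$D(t;G)=\min_m\int u_t\,(u_t-m)^2\,dG,\qquad u_t(r)=\frac{t}{t+r}.$$

**Proposition 1.** *Let $\theta,\vartheta\in(0,\pi)$ have sines at least $s_0>0$. For all real $\beta,b$, all $t>0$ and all probability measures $G,H$ on $[0,\infty]$,*
$$\sup_x|F_{\beta,\theta,G}(x)-F_{b,\vartheta,H}(x)|\ \ge\ \frac{s_0^4}{32\pi}\,\frac{|b-\beta|}{t+|b-\beta|}\,D(t;G).$$

For $G$ on $(0,\infty)$, the spread is positive exactly when $G$ is not a point mass. This is the non-proportionality condition of Guan et al. Under their parsimonious assumptions, $\beta$ is thus determined by the distribution of the ratios pooled over frequencies, with the frequency labels discarded. This pooled distribution can be learned from one realization, although the individual variances cannot.

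### 2.2 Identification from one realization

Our assumption on confounding is the following.

**(A2)** For some unknown $\rho\in(-1,1)$, $\quad n^{-1}\sum_{k\le n}\min(1,r_k)\,|\gamma_k-\rho|\to0$.

This holds if the coherence is constant, or converges to any limit in $(-1,1)$. It also holds with $\rho=0$ if $\alpha_k\to0$, since $\min(1,r_k)|\gamma_k|\le|\alpha_k|$. The analyst need not know which case applies.

Let $\mathcal B$ be the set of real $b$ with the following property: for some $\vartheta\in(0,\pi)$, every weak limit point on $[-\infty,\infty]$ of the empirical distributions of $R_1,\dots,R_n$ has the form $Q_{b,\vartheta,H}$. This set depends only on the data.

**Theorem 1.** *Assume (1), (A1) and (A2).*

*(a) If $G_n$ does not converge weakly to a point mass at a point of $(0,\infty]$, then $\mathcal B=\{\beta\}$ almost surely. No model satisfying (1), (A1) and (A2) with a different effect gives the same distribution of the data.*

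*(b) If $G_n$ does converge to such a point mass, then for every real $b$ the same data satisfy (1), (A1) and (A2) with effect $b$.*

Part (a) covers a confounder smoother than the treatment, for which $r_k\to0$. It also covers ratios that keep varying with frequency, however erratically, and then $\alpha_k$ need not vanish. In case (b) a stronger assumption is unavoidable, such as a known $\rho$ or a rate in (A2). Theorem 2 accommodates both.

Huang (2026) notes that a class of confounding patterns cannot identify $\beta$ if it is closed under adding a constant to $\alpha_k$. Theorem 1 shows that such a shift preserves (A2) exactly in case (b).

## 3 Estimation strategy

Fix a known bound $\rho_0\in(0,1)$ for $|\rho|$. In this section $C$ and $c$ are positive constants that depend only on $\rho_0$, and all parameters may change with $n$.

### 3.1 The minimum distance estimator

Define
$$K_n(b,\vartheta)=\inf_{H_1,\dots,H_n}\ \max_{j\le n}\ \sup_x\Big|\frac1n\sum_{k\le j}\{1(R_k\le x)-F_{b,\vartheta,H_k}(x)\}\Big|,$$
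where the $H_k$ are probability measures on $(0,\infty)$. Let $(\hat\beta_n,\hat\theta_n)$ minimize $K_n$ to within $1/n$ over $b\in\mathbb R$ and $|\cos\vartheta|\le\rho_0$. Both infima can be restricted to countable dense sets, so the choice can be made measurably. The inner problem is convex, and there is no bandwidth or frequency cutoff to select.

Write
$$\Delta_n=\frac1n\sum_{k\le n}|\gamma_k-\rho|,\qquad A_n(t)=\min_m\frac1n\sum_{k\le n}|u_t(r_k)-m|.$$

**Theorem 2.** *Assume (1) and (A1), and let $|\rho|\le\rho_0$ and $y\ge1$. With probability at least $1-e^{-y}$, simultaneously for all $t>0$,*
$$\frac{|\hat\beta_n-\beta|}{t+|\hat\beta_n-\beta|}\,D(t;G_n)\le C\Big(\frac{py}{\sqrt n}+\Delta_n\Big). \tag{3}$$
*If $r_1,\dots,r_n$ is monotone, $D(t;G_n)$ may be replaced by $A_n(t)$. If $\rho$ is known and $\vartheta$ is held at $\arccos\rho$, it may be replaced by $\int u_t\,dG_n$, without monotonicity.*

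No bound is placed on $\beta$, $a_k$ or $c_k$. The term $\Delta_n$ is the cost of departures from constant coherence.

**Corollary 1.** *Suppose that $p$ is bounded and $\Delta_n=O(n^{-1/2})$.*

*(a) If $G_n$ converges to a non-degenerate distribution on $(0,\infty)$, then $\hat\beta_n-\beta=O_P(n^{-1/2})$.*

*(b) If $r_k\asymp k^\mu$ with $\mu\ne0$, then $\hat\beta_n-\beta=O_P(n^{\mu-1/2})$.*

### 3.2 Optimal rates

Consider independent pairs with constant coherence. Changing $\beta$ by $\delta$ and nothing else gives Kullback–Leibler divergence $\delta^2\sum_kr_k^{-2}/\{2(1-\rho^2)\}$. Even an analyst who knows $\rho$ and both spectra therefore has worst-case error at least of order $(\sum_kr_k^{-2})^{-1/2}$. Corollary 1 attains this order in (a) when the $r_k$ are bounded below, and in (b) when $\mu<1/2$. For $\mu>1/2$ no estimator is consistent.

Irregular spectra do have a cost when the two spectra are nearly proportional. Let $\mathcal P_n(t,\eta)$ consist of the models with independent pairs, constant coherence $|\rho|\le\rho_0$, and
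$$t/2\le r_k\le2t,\qquad \min_m\frac1n\sum_{k\le n}|r_k-m|\ge\eta t.$$
Let $\mathcal M_n(t,\eta)$ be the subclass in which $r_k$ is monotone.

**Theorem 3.** *Let $n\ge10$, $t>0$, $0<\eta\le1/20$ and $y\ge1$. Put $\varepsilon_n=1/(\eta^2\sqrt n)$ for the class $\mathcal P_n(t,\eta)$, and $\varepsilon_n=1/(\eta\sqrt n)$ for $\mathcal M_n(t,\eta)$. With suprema taken over the corresponding class:*

*(a) if $y\varepsilon_n\le c$, then $\sup P(|\hat\beta_n-\beta|>Cyt\varepsilon_n)\le e^{-y}$;*

*(b) every estimator $\tilde\beta$ based on $(X_k,Y_k)_{k\le n}$ has $\sup P\{|\tilde\beta-\beta|\ge ct\min(1,\varepsilon_n)\}\ge1/4$.*

For fixed $t$, uniform consistency is thus possible exactly when $\eta n^{1/4}\to\infty$ for arbitrary spectra, and exactly when $\eta n^{1/2}\to\infty$ for a monotone ratio. One estimator attains both rates without knowing $t$, $\eta$ or the class. The lower bound applies to the full data, so using only the ratios loses nothing in rate.

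## 4 Continuous-space methodology

Let $(X,Z)$ be jointly stationary mean-zero Gaussian fields on $\mathbb R^d$. Let their spectral densities $f_x,f_z$ be positive, and their cross-spectral density be $\gamma\sqrt{f_xf_z}$, with $\gamma$ real and $|\gamma|\le\rho_0$. Put $r=\sqrt{f_z/f_x}$ and $\alpha=\gamma r$. Suppose $X$ and $Y$ are observed throughout a fixed ball centered at the origin.

A bounded window blends neighboring frequencies, so some regularity is now needed. We assume that $r$ is continuously differentiable and that, for some $C$ and $N$,
$$f_x(\omega+\xi)\le C(1+\|\xi\|)^Nf_x(\omega),\qquad \|\nabla\log r(\omega)\|\le\frac{C}{1+\|\omega\|}. \tag{4}$$
The densities themselves may be discontinuous.

Choose a smooth even taper $h$, supported in the ball, whose Fourier transform satisfies $\hat h\ge0$ and $\hat h(0)>0$. The self-convolution of a small even bump is an example. List one point from each pair $\pm\omega$ in $\mathbb Z^d\setminus\{0\}$, in order of increasing norm, as $\omega_1,\omega_2,\dots$. Set
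$$X_k=\int h(\mathbf s)\cos(\omega_k^T\mathbf s)X(\mathbf s)\,d\mathbf s,$$
and define $Y_k$ and $Z_k$ in the same way.

**Theorem 4.** *Assume (4).*

*(a) Suppose that, as $\|\omega\|\to\infty$, either $\gamma(\omega)$ converges or $\alpha(\omega)\to0$. Then $\mathcal B=\{\beta\}$ almost surely, unless the empirical distribution of $r(\omega_1),\dots,r(\omega_n)$ converges to a point mass in $(0,\infty]$.*

*(b) Suppose that $d\le4$ and $\gamma(\omega)=\rho+O(\|\omega\|^{-d/2})$. If $r(\omega)\asymp(1+\|\omega\|)^\nu$ with $\nu\ne0$, then $\hat\beta_n-\beta=O_P(n^{\nu/d-1/2})$. If instead $r(\lambda\mathbf e)$ converges as $\lambda\to\infty$, uniformly over unit vectors $\mathbf e$, to a positive non-constant function, then $\hat\beta_n-\beta=O_P(n^{-1/2})$.*

For example, take constant coherence and $f_j(\omega)\propto w(\omega)(1+\omega^TA_j\omega)^{-\nu_j-d/2}$ for $j\in\{x,z\}$. Here the $A_j$ are positive definite, and $w$ is any even measurable function bounded between positive constants. Then $\nu=\nu_x-\nu_z$. When $\rho\ne0$, confounding vanishes at high frequencies only if $\nu_z>\nu_x$.

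For $d\le4$, Theorem 4 gives consistency in two further regimes, both outside the sufficient conditions of Datta and Stein (2025) and Huang (2026). If $\nu_z<\nu_x<\nu_z+d/2$, the estimator is consistent although $|\alpha(\omega)|\to\infty$. If $\nu_x=\nu_z$ and $A_x$ is not proportional to $A_z$, the difference in anisotropy alone gives the rate $n^{-1/2}$.

## 5 Discrete-space methodology

For areal data, Guan et al. project onto the eigenvectors of the graph Laplacian and model the resulting pairs as independent. On a connected graph, dropping the constant eigenvector removes the intercept. Section 3 then applies with $p=1$ and arbitrary variances.

Now add a nugget, so that $Y_k=\beta X_k+Z_k+\epsilon_k$, where the $\epsilon_k\sim\text{Normal}(0,\sigma^2)$ are independent of everything else and $\sigma^2$ is unknown. Let the coherence of $X_k$ and $Z_k$ be a constant $\rho$.

Non-proportional spectra no longer suffice for identification. Take $\rho=2^{-1/2}$ and any non-constant $a_k\in(0,\sqrt2)$. The two choices
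$$(\beta,\ c_k,\ \sigma^2)=(0,\ a_k^{-1}-a_k/2,\ 2)\quad\text{and}\quad(-2^{-1/2},\ a_k^{-1}+a_k/2,\ 1)$$
give the same conditional mean and variance of $Y_k$ given $X_k$, and both have non-constant $r_k$. We therefore use the smallest eigenvalue $\tau_n$ of
$$\frac1n\sum_{k\le n}a_k^2B_kB_k^T,\qquad B_k=(1,\ a_k^2,\ a_kc_k,\ c_k^2)^T.$$

Let $\Sigma_k$ be the covariance matrix of $U_k=(X_k,Y_k)^T$. At $(b,\varrho,v)=(\beta,\rho,\sigma^2)$, every $\Sigma_k$ is a zero of the polynomial
$$P_{b,\varrho,v}(\Sigma)=(\Sigma_{12}-b\Sigma_{11})^2-\varrho^2\Sigma_{11}(\Sigma_{22}-2b\Sigma_{12}+b^2\Sigma_{11}-v).$$
Take $n$ even, pair consecutive frequencies, and put
$$S_j=U_{2j-1}U_{2j-1}^T+U_{2j}U_{2j}^T,\qquad \Lambda_n=\frac1n\sum_{j\le n/2}\|\Sigma_{2j-1}-\Sigma_{2j}\|.$$
Every polynomial $q(\Sigma)$ has a unique polynomial unbiased estimator $\tilde q(S)$ based on a Wishart matrix with two degrees of freedom (Supplemental Section S7). Write $\hat E[q]=(2/n)\sum_j\tilde q(S_j)$. For a known bound $M$, let $\check\beta_n$ be the first coordinate of a minimizer of
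$$\max_{q\in\{1,\Sigma_{11},\Sigma_{12},\Sigma_{22}\}}\big|\hat E[qP_{b,\varrho,v}]\big|\qquad\text{over } |b|\le M,\ |\varrho|\le\rho_0,\ 0\le v\le M.$$

**Theorem 5.** *If $\tau_n>0$, then $\beta$ is identified among constant-coherence models with a nugget. If also $|\beta|,\sigma^2,a_k,c_k\le M$ and $|\rho|\le\rho_0$, then*
$$E\big\{|\check\beta_n-\beta|\,(|\check\beta_n-\beta|+|\rho|)^2\big\}\le C(M,\rho_0)\,\frac{n^{-1/2}+\Lambda_n}{\tau_n}.$$

On a periodic lattice, pairing the sine and cosine at each frequency gives $\Lambda_n=0$ for arbitrary spectra. On any graph, $\Lambda_n=O(1/n)$ if $a_k$ and $c_k$ have bounded total variation in $k$. In either case, when $\tau_n$ is bounded below, the error is $O_P(n^{-1/2})$ for fixed $\rho\ne0$ and $O_P(n^{-1/6})$ uniformly in $\rho$. Supplemental Section S7 checks the condition on $\tau_n$ for Leroux spectra.

## 6 Discussion

Vanishing confounding and constant coherence are special cases of one assumption, that the points $z_k$ approach a ray. Under this assumption, either one realization determines the effect or every value of the effect fits the data. Constant coherence, previously used with Matérn or Leroux spectra, supports rate-optimal estimation with no model for the spectra. Assumption (A2) still concerns an unobserved variable and needs subject-matter support.

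Several questions remain. Our bound does not give consistency at the boundary $\nu_x=\nu_z+d/2$. We have not shown that the rate in Theorem 5 is optimal near $\rho=0$. The constants are not optimized, and we have not studied the estimators numerically.

---

# Supplementary materials

## S1 Separation of two rays

Proposition 1 follows from part (ii) of the next lemma.

**Lemma 1.** *In the setting of Proposition 1, let $\delta=|b-\beta|>0$. If $L(\beta,\theta)$ and $L(b,\vartheta)$ cross, let $r_*$ be the distance from $\beta$ to the crossing point. Otherwise let $r_*=\infty$. Write $u=u_t$ and $u_*=u(r_*)$.*

*(i) The function $g(r)=\arg(\beta+re^{i\theta}-b)-\vartheta$ is monotone, has constant sign if $r_*=\infty$, and satisfies*
$$|g(r)|\ge s_0\,\frac{\delta}{t+\delta}\,|u(r)-u_*|.$$

*(ii) For all $G$ and $H$,*
$$K:=\sup_x|F_{\beta,\theta,G}(x)-F_{b,\vartheta,H}(x)|\ge\frac{s_0^4}{32\pi}\,\frac{\delta}{t+\delta}\int u(u-u_*)^2\,dG.$$

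*Proof.* After a translation, a dilation and if necessary the reflection $z\mapsto-\bar z$, we may take $\beta=0$, $b=\delta$ and $t=1$. Put $\psi=\vartheta-\theta$. The rays cross exactly when $\psi>0$, at the point
$$\zeta=r_*e^{i\theta}=\delta+r_*'e^{i\vartheta},\qquad r_*=\frac{\delta\sin\vartheta}{\sin\psi},\qquad r_*'=\frac{\delta\sin\theta}{\sin\psi}.$$
In that case $u(r)-u_*=(r_*-r)/\{(1+r)(1+r_*)\}$.

(i) The angle $\arg(re^{i\theta}-\delta)$ decreases from $\pi$ to $\theta$. Also
$$\sin g(r)=\frac{\delta\sin\vartheta-r\sin\psi}{|re^{i\theta}-\delta|},\qquad |re^{i\theta}-\delta|\le(1+r)(1+\delta).$$
If $\psi\le0$, the numerator is at least $\delta s_0$, so $g>0$ and the bound holds with $u_*=0$. If $\psi>0$, the numerator has modulus $\delta\sin\vartheta\,|r_*-r|/r_*\ge\delta s_0|r_*-r|/(1+r_*)$, and the bound follows again.

(ii) Suppose first that $\psi\le0$. The function $F_{0,\theta,G}$ is continuous at $\delta$, and $F_{\delta,\vartheta,H}(\delta-)\le\vartheta/\pi$. Hence $K\ge\pi^{-1}\int g\,dG$. Part (i) and $u\ge u^3$ give the claim.

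Now let $\psi>0$. Place one pole on the extension of each ray below the real axis:
$$q_1=-e^{i\theta},\qquad q_2=\delta-(1+\delta)e^{i\vartheta},\qquad \Phi(z)=\frac{(z-\zeta)^2}{(z-q_1)(z-q_2)}.$$
We show that $\operatorname{Im}\Phi$ has opposite signs on the two rays. For $z=\delta+re^{i\vartheta}$,
$$\Phi(z)=\frac{(r-r_*')^2}{r+1+\delta}\cdot\frac1{r+\delta e^{-i\vartheta}+e^{-i\psi}}.$$
The last denominator has negative imaginary part, so $\operatorname{Im}\Phi(z)\ge0$. For $z=re^{i\theta}$,
$$\Phi(z)=\frac{(r-r_*)^2}{1+r}\cdot\frac1{r-\delta e^{-i\theta}+(1+\delta)e^{i\psi}}.$$
Here the last denominator has imaginary part at least $\delta s_0$ and modulus at most $(1+r)(1+2\delta)$. Therefore
$$-\operatorname{Im}\Phi(re^{i\theta})\ge\frac{s_0\delta(1+r_*)^2}{(1+2\delta)^2}\,u(u-u_*)^2. \tag{S1}$$

The function $\Phi$ is bounded and analytic on the closed upper half-plane, with $\Phi(\infty)=1$. The Poisson formula gives $\int\Phi\,dQ_z=\Phi(z)$. This identity and both sign bounds extend by continuity to $r=0$ and $r=\infty$. Integration by parts now gives
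$$\frac{s_0\delta(1+r_*)^2}{(1+2\delta)^2}\int u(u-u_*)^2dG\le\int\operatorname{Im}\Phi\ d(Q_{\delta,\vartheta,H}-Q_{0,\theta,G})\le K\int_{\mathbb R}|\Phi'|. \tag{S2}$$

It remains to bound the last integral. Write $\Phi=\phi_1\phi_2$ with $\phi_j(x)=1+(q_j-\zeta)/(x-q_j)$, and put $m_j=|q_j-\zeta|/|\operatorname{Im}q_j|\ge1$. On the real line, $|\phi_j|\le2m_j$ and $\int|\phi_j'|=\pi m_j$. Since $\delta$ and $r_*'$ are both at most $r_*/s_0$,
$$\int_{\mathbb R}|\Phi'|\le4\pi m_1m_2\le\frac{4\pi(1+r_*)(1+\delta+r_*')}{s_0^2(1+\delta)}\le\frac{8\pi(1+r_*)^2}{s_0^3(1+\delta)}.$$
Substitute this in (S2) and use $(1+2\delta)^2\le4(1+\delta)^2$. ∎

## S2 The empirical distribution of the ratios

We use Theorem 1(i) of Chen et al. (2015). It states that if $U_1,\dots,U_n$ are centered jointly Gaussian vectors whose joint covariance is at most $p$ times its block diagonal, then $E\prod_kf_k(U_k)\le\prod_k\{Ef_k(U_k)^p\}^{1/p}$ for all measurable $f_k\ge0$. The hypothesis is exactly (A1).

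**Lemma 2.** *Let $E_n=\max_{j\le n}\sup_x|n^{-1}\sum_{k\le j}\{1(R_k\le x)-F_{z_k}(x)\}|$. Under (A1), there is a numerical constant $C_0$ such that $P(E_n>C_0py/\sqrt n)\le e^{-y}$ for all $y\ge1$.*

*Proof.* Let $T=\sum_k\{1(R_k\in I_k)-P(R_k\in I_k)\}$ for sets with $\sum_kP(R_k\in I_k)\le V$, where $V\ge1$. A Bernoulli variable $B$ satisfies $Ee^{s(B-EB)}\le\exp(s^2EB)$ for $|s|\le1$. The cited inequality therefore gives $E\exp\{\pm T/(p\sqrt V)\}\le e$, and so
$$P(|T|>p\sqrt V\,y)\le2e^{1-y}. \tag{S3}$$

Put $\bar F=n^{-1}\sum_kF_{z_k}$, which is continuous and strictly increasing, and $J=\lceil\log_2n\rceil$. Consider the points $(k/n,\bar F(R_k))$ in $(0,1]^2$. For $0\le l,m\le J$, a dyadic rectangle with sides $2^{-l}$ and $2^{-m}$ has expected count at most
$$\min(n2^{-l}+1,\ n2^{-m})\le V_{lm}:=4n2^{-\max(l,m)},$$
and $V_{lm}\ge1$. Apply (S3) to each such rectangle, with $y+2(l+m)+3$ in place of $y$. The total failure probability is at most $2e^{-2}(1-2e^{-2})^{-2}e^{-y}\le e^{-y}$.

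A rectangle with one corner at the origin and the opposite corner on the $2^{-J}$ grid is a disjoint union of at most one dyadic rectangle of each type $(l,m)$. Outside the failure event, its centered count has modulus at most
$$\sum_{l,m}p\sqrt{V_{lm}}\,\{y+2(l+m)+3\}\le Cpy\sqrt n.$$
Every index set $\{k\le j\}$ arises from the grid, because $2^{-J}\le1/n$. Passing from the grid to arbitrary $x$ costs at most $n2^{-J}\le1$, by monotonicity. ∎

We also need the effect of moving $z_k$ to the point $z_k^\circ=\beta+r_ke^{i\theta}$, where $\theta=\arccos\rho$:
$$\sup_x|F_{z_k}(x)-F_{z_k^\circ}(x)|\le\frac{2|\gamma_k-\rho|}{1-|\rho|}. \tag{S4}$$
The bound is trivial if $|\gamma_k-\rho|>(1-|\rho|)/2$. Otherwise, note that $|\partial_\phi\arg(\beta+re^{i\phi}-x)|\le1/\sin\phi$. The derivative of the distribution function in $\gamma=\cos\phi$ thus has modulus at most $1/(1-\gamma^2)$. This is at most $2/(1-|\rho|)$ between $\gamma_k$ and $\rho$.

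## S3 Identification from one realization

*Proof of Theorem 1(a).* Lemma 2 with $y=2\log n$ and the Borel–Cantelli lemma give $E_n\to0$ almost surely. We work on this event.

Fix $x\ne\beta$ and $0<\epsilon<\min(1,|x-\beta|)$. If $r_k\le\epsilon$, both $z_k$ and $z_k^\circ$ lie within $\epsilon$ of $\beta$, so $|F_{z_k}(x)-F_{z_k^\circ}(x)|\le\epsilon/|x-\beta|$. For the other $k$ we use (S4). This gives
$$\frac1n\sum_{k\le n}|F_{z_k}(x)-F_{z_k^\circ}(x)|\le\frac{\epsilon}{|x-\beta|}+\frac{2}{\epsilon(1-|\rho|)}\cdot\frac1n\sum_{k\le n}\min(1,r_k)|\gamma_k-\rho|.$$
By (A2), and since $\epsilon$ is arbitrary, the left side tends to zero.

For $x\ne\beta$, the map $r\mapsto F_{\beta+re^{i\theta}}(x)$ is continuous on $[0,\infty]$. Hence, along any subsequence on which $G_n\to G$, the empirical distribution of the ratios converges weakly to $Q_{\beta,\theta,G}$. Compactness of $[0,\infty]$ shows that $\beta\in\mathcal B$. This step does not use the hypothesis of (a).

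Suppose that $b\ne\beta$ belongs to $\mathcal B$, with angle $\vartheta$. For each limit point $G$ of $G_n$ there is an $H$ with $Q_{\beta,\theta,G}=Q_{b,\vartheta,H}$. By Lemma 1(ii), $G$ is carried by $\{r_*,\infty\}$, where $r_*\in(0,\infty]$ depends only on the two rays.

If $r_*<\infty$, then $\vartheta\ne\theta$. Comparing the masses at $\pm\infty$ gives $G\{\infty\}=H\{\infty\}$ and $\theta G\{\infty\}=\vartheta H\{\infty\}$, so $G\{\infty\}=0$. Whether or not $r_*$ is finite, every limit point of $G_n$ is therefore the point mass at $r_*$. This contradicts the hypothesis, so $\mathcal B=\{\beta\}$.

The effect in any other model satisfying (1), (A1) and (A2) with the same data distribution belongs to $\mathcal B$ almost surely. It must then equal $\beta$. ∎

*Proof of Theorem 1(b).* Outside a set of indices of density zero, $w_k=1/r_k$ converges to some $w\in[0,\infty)$. By (A2), $\gamma_k\to\rho$ outside another such set. Put $\delta=\beta-b$ and $Z_k'=Z_k+\delta X_k$, so that $Y_k=bX_k+Z_k'$. The new coherence is
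$$\gamma_k'=\frac{\gamma_k+\delta w_k}{\{(\gamma_k+\delta w_k)^2+1-\gamma_k^2\}^{1/2}}\in(-1,1).$$
Outside a set of density zero it converges to $(\rho+\delta w)/\{(\rho+\delta w)^2+1-\rho^2\}^{1/2}\in(-1,1)$. Thus (A2) holds. Condition (A1) involves only the data and is unchanged. ∎

## S4 Error of the minimum distance estimator

*Proof of Theorem 2.* Work on the event of Lemma 2. By (S4), the partial empirical distribution functions in $K_n$ are uniformly within
$$\epsilon=\frac{C_0py}{\sqrt n}+\frac{2\Delta_n}{1-\rho_0}$$
of $n^{-1}\sum_{k\le j}F_{z_k^\circ}$. In particular $K_n(\beta,\theta)\le\epsilon$. The definition of the estimator and the triangle inequality give measures $H_k$ on $(0,\infty)$ with
$$\max_j\sup_x\Big|\frac1n\sum_{k\le j}\{F_{z_k^\circ}(x)-F_{\hat\beta_n,\hat\theta_n,H_k}(x)\}\Big|\le\epsilon':=2\epsilon+\frac2n. \tag{S5}$$
Take $j=n$ and apply Proposition 1 with $G=G_n$, $H=n^{-1}\sum_kH_k$ and $s_0=(1-\rho_0^2)^{1/2}$. This proves (3).

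For the remaining claims we may assume $\hat\beta_n\ne\beta$. At $x=\hat\beta_n$, every $F_{\hat\beta_n,\hat\theta_n,H_k}$ equals $\hat\theta_n/\pi$. With $g$ as in Lemma 1, (S5) gives $|\sum_{k\le j}g(r_k)|\le\pi n\epsilon'$ for all $j$.

If $r_k$ is monotone, then $g(r_k)$ changes sign at most once. Splitting the sum there gives $\sum_k|g(r_k)|\le3\pi n\epsilon'$, and Lemma 1(i) yields the bound with $A_n(t)$.

If $\hat\theta_n=\theta$, the rays are parallel. Then $g$ has constant sign and $u_*=0$, and Lemma 1(i) yields the bound with $\int u_t\,dG_n$. ∎

*Proof of Corollary 1.* By (3), $\hat\beta_n-\beta=O_P(t_nn^{-1/2})$ whenever $D(t_n;G_n)$ is bounded away from zero.

For (a), take $t_n=1$. The formula $D=\int u^3dG-(\int u^2dG)^2/\int u\,dG$ shows that $D(1;G_n)$ has a positive limit.

For (b), take $t_n=n^\mu$. For a small fixed $\epsilon>0$, the ranges of $r_k$ over $\epsilon n/2\le k\le\epsilon n$ and over $n/2\le k\le n$ are separated by a factor of two. Both lie within constant multiples of $t_n$. On these two blocks, the values $u_{t_n}(r_k)$ are bounded below and separated by a fixed gap. Every $m$ is at least half this gap from one block, so $D(t_n;G_n)$ is bounded below. ∎

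## S5 Minimax rates

*Proof of Theorem 3(a).* On $[t/2,2t]$ we have $u_t\ge1/3$ and $|u_t'|\ge1/(9t)$. Hence $A_n(t)\ge\eta/9$ and $D(t;G_n)\ge A_n(t)^2/3\ge\eta^2/243$. In either class, Theorem 2 bounds $|\hat\beta_n-\beta|/(t+|\hat\beta_n-\beta|)$ by $Cy\varepsilon_n$. When this bound is at most $1/2$, rearranging gives the claim. ∎

*Proof of Theorem 3(b).* We use the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). By rescaling $Y$, take $t=1$. Let $\varphi_z$ be the joint density of
$$X\sim\text{Normal}(0,1),\qquad Y\mid X\sim\text{Normal}\{X\operatorname{Re}z,\ (\operatorname{Im}z)^2\}.$$
For small $\psi\ge0$ and signs $e_k\in\{-1,1\}$, give the $k$th pair the density $\varphi_{z_k}$, where
$$z_k=i+4\eta e_k\,ie^{i\psi}=\tan\psi+(\sec\psi+4\eta e_k)\,e^{i(\pi/2+\psi)}.$$
This model has effect $\tan\psi$, coherence $-\sin\psi$ and $r_k=\sec\psi+4\eta e_k$. For $\psi\le c$, it belongs to $\mathcal P_n(1,\eta)$ whenever each sign occurs at least $n/8$ times.

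*Monotone class.* Take $e_k=-1$ for $k\le n/2$ and $e_k=1$ otherwise. All points satisfy $|z-i|\le1/5$, and each moves by at most $4\eta\psi$ as the angle goes from $0$ to $\psi$. On this disc, the divergence between $\varphi_z$ and $\varphi_{z'}$ is at most $C|z-z'|^2$. The total divergence is thus at most $Cn\eta^2\psi^2$.

*Unrestricted class.* Draw the signs independently and uniformly. The pairs are then independent with common density $m_\psi=(\varphi_{i+v}+\varphi_{i-v})/2$, where $v=4\eta ie^{i\psi}$. Identifying $\mathbb C$ with $\mathbb R^2$,
$$|\partial_\psi m_\psi|=\tfrac12\big|(\nabla_z\varphi_{i+v}-\nabla_z\varphi_{i-v})\cdot\partial_\psi v\big|\le16\eta^2\sup_{|z-i|\le1/5}\|\nabla_z^2\varphi_z\|.$$
On the disc, the covariance matrix of $\varphi_z$ has eigenvalues in $[0.64,1.44]$. The supremum is therefore at most $C(1+x^2+y^2)^2e^{-(x^2+y^2)/2.88}$ at the point $(x,y)$. Also
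$$m_0\ge\varphi_{i(1+4\eta)}/2\ge ce^{-(x^2+y^2)/2}.$$
Since $2/2.88>1/2$, it follows that $\int(m_\psi-m_0)^2/m_0\le C\eta^4\psi^2$. The divergence between the $n$-fold products is at most $Cn\eta^4\psi^2$.

*Conclusion.* In each case take $\psi=c\min(1,\varepsilon_n)$, with $c$ small enough that Pinsker's inequality bounds the total variation distance by $1/4$. Under one of the two hypotheses, any estimator errs by at least $(\tan\psi)/2$ with probability at least $3/8$. This settles the monotone class.

With random signs, Hoeffding's inequality shows that the model falls outside $\mathcal P_n(1,\eta)$ with probability at most $2e^{-9n/32}\le1/8$. Some member of the class therefore has error probability at least $1/4$. ∎

## S6 Fields on a bounded region

*Proof of Theorem 4.* Constants here, including $N$, may depend on the model and taper. Integrating the gradient bound in (4) along a segment gives
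$$|\log r(\omega+\xi)-\log r(\omega)|\le C\min\Big\{\log(1+\|\xi\|),\ \frac{(1+\|\xi\|)^2}{1+\|\omega\|}\Big\}.$$
Hence $f_z$ also satisfies the first bound in (4), and
$$\Big|\frac{r(\omega+\xi)}{r(\omega)}-1\Big|\le\frac{C(1+\|\xi\|)^N}{1+\|\omega\|}. \tag{S6}$$

*Variances and coherences.* Put $T_k(\omega)=\{\hat h(\omega-\omega_k)+\hat h(\omega+\omega_k)\}/2$, so that $a_k^2=\int T_k^2f_x$. Since $\hat h$ is nonnegative, positive near zero and rapidly decreasing, (4) gives $a_k^2\asymp f_x(\omega_k)$. Likewise $c_k^2\asymp f_z(\omega_k)$.

Let $W_k$ be the probability measure with density $T_k^2f_x/a_k^2$. For every even $\phi\ge0$,
$$\int\phi\,dW_k\le C\int\phi(\omega_k+\xi)\,\hat h(\xi)^2(1+\|\xi\|)^N\,d\xi. \tag{S7}$$
We have $r_k^2=\int r^2dW_k$ and $\alpha_k=\gamma_kr_k=\int\gamma r\,dW_k$. In particular $|\gamma_k|\le\rho_0$.

Put $q=r/r(\omega_k)$, and let $\|\cdot\|_k$ be the norm of $L^2(W_k)$. By (S6) and (S7), $\|q-1\|_k=O(\|\omega_k\|^{-1})$. Consequently $r_k/r(\omega_k)=\|q\|_k\to1$, and
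$$0\le1-\frac{\int q\,dW_k}{\|q\|_k}\le\frac{\operatorname{Var}_{W_k}(q)}{\|q\|_k^2}=O(\|\omega_k\|^{-2}).$$
Since $\gamma_k=\int\gamma q\,dW_k/\|q\|_k$, the Cauchy–Schwarz inequality gives
$$|\gamma_k-\rho|\le\|\gamma-\rho\|_k+C\|\omega_k\|^{-2}. \tag{S8}$$

*Condition (A1).* The nonnegative functions $e_k=T_k\sqrt{f_x}/a_k$ are bounded by $C\sum_\pm(1+\|\omega\pm\omega_k\|)^{-d-1}$. Thus $\sup_\omega\sum_ke_k$ and $\sup_k\int e_k$ are finite, and
$$\operatorname{Var}\sum_k\frac{v_kX_k}{a_k}=\int\Big(\sum_kv_ke_k\Big)^2\le\int\Big(\sum_ke_k\Big)\Big(\sum_kv_k^2e_k\Big)\le C\sum_kv_k^2.$$
The same holds for $Z_k/c_k$. Therefore
$$\operatorname{Var}\sum_k(v_kX_k+v_k'Z_k)\le C\sum_k(v_k^2a_k^2+v_k'^2c_k^2)\le\frac{C}{1-\rho_0}\sum_k\operatorname{Var}(v_kX_k+v_k'Z_k).$$
This is (A1), because $(X_k,Y_k)$ and $(X_k,Z_k)$ have the same linear span.

*Part (a).* If $\gamma(\omega)\to\rho$, then (S7), (S8) and dominated convergence give $\gamma_k\to\rho$. If $\alpha(\omega)\to0$, then $\alpha$ is bounded, and (S7) gives $\alpha_k\to0$. Either way (A2) holds. Since $r_k/r(\omega_k)\to1$, the two sequences have the same limiting empirical distributions, and Theorem 1 applies.

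*Part (b).* We have $\|\omega_k\|\asymp k^{1/d}$. For $d\le4$, (S7) and (S8) give $|\gamma_k-\rho|=O(k^{-1/2})$, so $\Delta_n=O(n^{-1/2})$. In the first case, $r_k\asymp k^{\nu/d}$. In the second, the limit function is continuous and the directions of the points $\pm\omega_k$ are asymptotically uniform, so $G_n$ has a non-degenerate limit on $(0,\infty)$. Corollary 1 gives both rates. ∎

## S7 Identification and estimation with a nugget

*Unbiased estimators.* Let $S$ be a $2\times2$ Wishart matrix with two degrees of freedom and scale $\Sigma$. By the Gaussian moment formula, expectation maps polynomials in $S$ of degree at most $\ell$ linearly to polynomials in $\Sigma$ of degree at most $\ell$. These Wishart distributions form a full exponential family with a density on the open positive definite cone. Completeness makes the map injective, and equality of dimensions makes it bijective. This defines $\tilde q$.

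*Proof of Theorem 5.* With $\delta=\beta-b$, direct substitution gives $P_{b,\varrho,v}(\Sigma_k)=a_k^2\,\kappa^TB_k$, where
$$\kappa=\big(\varrho^2(v-\sigma^2),\ (1-\varrho^2)\delta^2,\ 2(1-\varrho^2)\rho\delta,\ \rho^2-\varrho^2\big)^T.$$
If a model with parameters $(b,\varrho,v)$ has the same $\Sigma_k$, then $\kappa^TB_k=0$ for all $k$. When $\tau_n>0$ this forces $\kappa=0$, and so $\delta=0$. This proves identification.

For the error bound, constants depend on $M$ and $\rho_0$. Write $\langle q\rangle=n^{-1}\sum_kq(\Sigma_k)$, and let $\epsilon$ be the maximum of $|\hat E[q]-\langle q\rangle|$ over monomials of degree at most three.

For such a monomial, $E\tilde q(S_j)$ is a polynomial in $(\Sigma_{2j-1},\Sigma_{2j})$ that equals $q$ when its two arguments agree. It therefore differs from $\{q(\Sigma_{2j-1})+q(\Sigma_{2j})\}/2$ by at most $C\|\Sigma_{2j-1}-\Sigma_{2j}\|$. The $\tilde q(S_j)$ are independent with bounded variances, so $E\epsilon\le C(n^{-1/2}+\Lambda_n)$.

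The criterion is at most $C\epsilon$ at the true parameters, and hence at the minimizer $(b,\varrho,v)$. It follows that $|\langle qP_{b,\varrho,v}\rangle|\le C\epsilon$ for $q\in\{1,\Sigma_{11},\Sigma_{12},\Sigma_{22}\}$. The affine function
$$q_*(\Sigma)=\kappa_1+\kappa_2\Sigma_{11}+2(1-\varrho^2)\delta(\Sigma_{12}-\beta\Sigma_{11})+\kappa_4(\Sigma_{22}-2\beta\Sigma_{12}+\beta^2\Sigma_{11}-\sigma^2)$$
satisfies $q_*(\Sigma_k)=\kappa^TB_k$, and its coefficients are at most $C(\|\kappa\|+|\delta|)$ in modulus. Therefore
$$\tau_n\|\kappa\|^2\le\langle q_*P_{b,\varrho,v}\rangle\le C\epsilon(\|\kappa\|+|\delta|).$$

Put $w=|\delta|+|\rho|$, which is bounded. The second and third entries of $\kappa$ give $|\delta|w\le C\|\kappa\|$. If $\kappa=0$, then $\delta=0$. Otherwise, multiply the last display by $w/\|\kappa\|$ to get $\tau_n\|\kappa\|w\le C\epsilon$. In both cases $\tau_n|\delta|w^2\le C\epsilon$, and taking expectations completes the proof. ∎

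*Leroux spectra.* With distinct dependence parameters in $(0,1)$, the functions $\ell_x=a^{-2}$ and $\ell_z=c^{-2}$ are non-constant affine functions of the Laplacian eigenvalue, with different roots. The relation $\kappa^TB=0$ implies
$$(\kappa_1\ell_x\ell_z+\kappa_2\ell_z+\kappa_4\ell_x)^2=\kappa_3^2\,\ell_x\ell_z.$$
If this holds at five distinct eigenvalues, it is a polynomial identity. The product $\ell_x\ell_z$ has simple roots, so $\kappa_3=0$, and then $\kappa_1=\kappa_2=\kappa_4=0$. Hence $\liminf\tau_n>0$ along any sequence of bounded-degree graphs whose eigenvalue distributions converge to a distribution with at least five support points.
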